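# The Worst-Case Cost of Free Riding in Correlated Bandit Games with Irreversible Exit

Claude

*Autonomous unpublished manuscript*

An agent who experiments with a risky project produces information for everyone whose project resembles his own, and is not paid for it. How much welfare is lost as a result is a basic question of strategic experimentation. It has mostly been studied with players who face copies of one arm and may switch back and forth (Bolton and Harris [2], Keller, Rady and Cripps [10], Hörner, Klein and Rady [8], and, with private payoffs, [7, 13]).

Salomon, Rosenberg and Vieille [17, 14] consider two symmetric players whose exponential arms are correlated, and whose exit is irreversible. They describe how equilibria depend on the sign of the correlation, and on whether payoffs or only actions are observed. With observed payoffs, their best equilibrium is efficient, because two unsuccessful players always hold the same belief. With more players and a general prior, beliefs diverge, and a pessimist who leaves may cut off information that many others need. Related work has two players (Klein and Rady [11], Rosenberg, Solan and Vieille [15]) or a single common state (Murto and Välimäki [12]). We know of no earlier bound on this loss that holds for every number of players and every joint distribution of the arms.

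This paper finds the worst-case loss in the model of [17], extended to any number of players and any prior. The players share the same parameters, and the benchmark is a planner who is also bound by irreversibility. We measure the loss per player, in units of the safe payoff forgone during the mean waiting time of a good arm. Let $p_*$ be the one-player cutoff belief. As players become patient, $p_*\to0$, and the largest equilibrium loss over all numbers of players and all priors in the given class is as follows.

| Information scenario | Priors | Worst-case loss |
|---|---|---|
| Observed payoffs | positively or negatively dependent | between $1-o(1)$ and $4$ |
| Observed payoffs | all | $(1+o(1))\log\log(1/p_*)$ |
| Any scenario, mediated or not | all | at least $(1-o(1))\log\log(1/p_*)$ |
| Observed actions | all | $(1+o(1))\log(1/p_*)$ |

The upper bounds are explicit, and hold for all parameter values and all Nash equilibria. We do not prove that equilibria always exist in continuous time. They exist on every time grid, where the bounds hold up to an error that vanishes with the mesh.

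The upper bounds charge the loss to the entropy of the abandoned arms, or to a smaller potential when the dependence has a sign. Entropy budgets of this kind were used by Gossner [6] for reputation and by Russo and Van Roy [16] for bandits. The divergence that appears is the one Atar and Weissman [1] associate with Poisson observations. The iterated-logarithm lower bound borrows linear hashing and additive secret sharing from cryptography.

## 1 The model

### 1.1 The setup

There are $N$ players, who discount at rate $r>0$ in continuous time. Player $i$ owns a risky arm of type $R_i\in\{0,1\}$, where $1$ stands for *Good*. The vector $R$ has an arbitrary, commonly known distribution $q$ on $\{0,1\}^N$. Given $R$, the dates $\tau_1,\dots,\tau_N$ are independent. The date $\tau_i$ is exponential with parameter $\lambda$ if $R_i=1$, and infinite otherwise.

Player $i$ may drop out, once and for all, at a date $\theta_i$. If $\theta_i<\tau_i$, he receives $se^{-r\theta_i}$, and $\tau_i$ is never observed. Otherwise he *succeeds* at $\tau_i$, receives $\gamma e^{-r\tau_i}$ and never drops out. He is *active* until $\eta_i:=\min(\theta_i,\tau_i)$. We assume $\gamma\lambda/(r+\lambda)>s>0$, and set
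$$p_*:=\frac{rs}{\lambda(\gamma-s)}\in(0,1),\qquad L:=\log\frac{e}{p_*}.$$

Each player sees his own success. In the Observed Actions (OA) scenario he also sees all exits. In the Observed Payoffs (OP) scenario he sees all exits and all successes. In a general *information scenario* he receives arbitrary signals about past successes and exits, possibly through a mediator.

### 1.2 Strategies

#### 1.2.1 Policies

A *policy* assigns a planned exit date to each active player, as a measurable function of the list of past successes and of a random device $\zeta$ independent of the arms. The plan is followed until the next success, when a new plan applies. In any scenario, a strategy profile induces a policy.

The *first best* is the supremum, over all policies, of the average expected payoff of the players. The *loss* of a policy is the first best minus its average payoff, divided by $rs/\lambda$.

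Fix a policy. Let $\mathcal F_t$ be generated by $\zeta$ and the successes up to $t$, and let $\Sigma_t$ be the set of players who have succeeded. The law of $R$ given $\mathcal F_t$ is
$$\mu_t(x)\ \propto\ q(x)\prod_{j\in\Sigma_t}x_j\ \prod_{j}e^{-\lambda x_j\min(t,\eta_j)}.\tag{1}$$
We write $p_i(t):=\mu_t(x_i=1)$, and $\sigma_i:=\inf\{t:p_i(t)\le p_*\}$.

#### 1.2.2 One-player problems

In the problem $\mathcal P$, a player sees only his own arm. His value exceeds $s$ exactly when his belief exceeds $p_*$ (see [17]).

In the problem $\tilde{\mathcal P}_i$, player $i$ sees every $\tau_j$ when it occurs, as if no other player ever dropped out. Call its value $\tilde V_i$. No policy gives him more, so the first best is at most $\frac1N\sum_i\tilde V_i$.

#### 1.2.3 The Observed Payoffs scenario

Call a policy *stable* if, for each player $i$:

(a) $p_i(\theta_i)\le p_*$ almost surely when he drops out;

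(b) his expected payoff is at least what he would get by dropping out at $\sigma_i$.

Every Nash equilibrium of the OP scenario induces a stable policy. Indeed, the beliefs $p_i$ are public. If (a) failed, player $i$ would gain by playing optimally in $\mathcal P$ instead of leaving with a belief above $p_*$. Given (a), he never leaves before $\sigma_i$, so leaving at $\sigma_i$ is a feasible deviation, and (b) follows.

The payoffs from these two deviations do not depend on how the others react. The results therefore apply to any formalization of instantaneous reactions in which play is well defined and these deviations are available. The myopic policy, in which each player leaves at $\sigma_i$, is also stable.

#### 1.2.4 The Observed Actions scenario

Here we use only the first part of a strategy. This is the possibly random date $t_i$ at which player $i$ drops out if he has not succeeded and nobody has dropped out before.

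## 2 Results

### 2.1 Informational shocks of both signs

We start with an arbitrary prior. A success may then be good news for some players and bad news for others, and its meaning may change along the play.

**Theorem 1 (OP scenario, any prior)** *For all $N$, $q$ and parameter values, the payoffs $V_i$ of any stable policy satisfy*
$$\frac1N\sum_{i}(\tilde V_i-V_i)\ \le\ \frac{rs}{\lambda}\,(4+\log L).$$
*In particular, every Nash equilibrium of the OP scenario has loss at most $4+\log\log(e/p_*)$.*

The comparison is with $\tilde V_i$, which may exceed what any planner can deliver. The bound should be set against $L$, which is, to leading order, the most that information about the other arms can be worth (Theorem 4). Thus, whenever the gains from social learning are of that order, every equilibrium captures all but a vanishing share of them, however many players there are.

### 2.2 Informational shocks of one sign

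A *reweighting* of $q$ is a probability distribution proportional to $q(x)\prod_jw_j(x_j)$, with $w_j\ge0$. Every posterior (1) is one.

The prior is *positively dependent* if it is affiliated, that is, $q(x\vee y)q(x\wedge y)\ge q(x)q(y)$ for all $x,y$. This covers perfectly correlated arms, the common-state prior of [12], and ferromagnetic interactions on any network.

The prior is *negatively dependent* if $\mathrm{Cov}_\nu(x_i,f)\le0$ for every reweighting $\nu$, every $i$, and every nondecreasing function $f$ of the other coordinates. This covers all strongly Rayleigh distributions [3], such as independent arms conditioned on the number of good ones. For $N=2$, the two conditions say that the covariance of the types is nonnegative and nonpositive, respectively.

**Theorem 2 (OP scenario, positive or negative dependence)** *If $q$ is positively or negatively dependent, the payoffs of any stable policy satisfy*
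$$\frac1N\sum_i(\tilde V_i-V_i)\le 4\,\frac{rs}{\lambda}.$$
*In particular, every Nash equilibrium of the OP scenario has loss at most $4$.*

No constant below $1$ would do. If the arms are perfectly correlated and good with probability $p_*$, it is an equilibrium for everybody to leave at once. As $N\to\infty$, a planner learns the type almost instantly, and the loss tends to $(1-p_*)\lambda/(\lambda+r)$.

### 2.3 Other information scenarios

The iterated logarithm in Theorem 1 cannot be removed, whichever equilibrium is selected and whatever information is disclosed.

**Theorem 3 (any scenario)** *Fix $\lambda,\gamma,s$, and let $r\to0$. There are $N$ and $q$, depending on $r$, for which every policy that gives each player an expected payoff of at least $s$ has loss at least*
$$\log L-O(\log\log L).$$
*This applies to every Nash equilibrium of every information scenario.*

Disclosing all payoffs is therefore optimal in the worst case, to leading order. Disclosing only actions is as bad, in the worst case, as disclosing nothing.

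**Theorem 4 (OA scenario)** *In any scenario, every Nash equilibrium has loss at most $L$. Conversely, fix $\lambda,\gamma,s$ and let $r$ be small enough. If $N\ge L$ and the arms are perfectly correlated and good with probability $1/L$, every Nash equilibrium of the OA scenario has loss at least $L-\log L-5$.*

Theorem 4 is elementary, and reflects the delay already found in [12, 17]. For the same prior, making payoffs public brings the loss down to at most $4$.

## 3 Proofs

### 3.1 Preliminaries

Choose the unit of time so that $\lambda=1$, and write $\varepsilon:=p_*$. An active player $i$ succeeds at rate $R_i$ given $\mathcal F_t$ and $R$, hence at rate $p_i(t)$ given $\mathcal F_t$. His expected payoff is therefore $s+(\gamma-s)u_i$, where
$$u_i:=\mathbf E\int_0^{\eta_i}e^{-rt}(R_i-\varepsilon)\,dt.\tag{2}$$
Write likewise $\tilde V_i=s+(\gamma-s)\tilde u_i$. Since $(\gamma-s)\varepsilon=rs$, one unit of loss corresponds to $\varepsilon$ in terms of $u_i$.

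Let $\mu(f)$ denote the mean of $f$ under $\mu$, and let $\mu^i:=\mu(\cdot\mid x_i=1)$. By (1), exits do not move $\mu_t$, a success of $i$ moves it to $\mu_{t-}^i$, and between successes
$$\frac{d}{dt}\mu_t(f)=-\sum_ip_i\big(\mu_t^i(f)-\mu_t(f)\big).\tag{3}$$
Such sums range over the active players with $p_i>0$. Hence, for a $C^1$ function $\varphi$, the process $\varphi(\mu_t(f))$ has drift
$$\sum_ip_i\Big[\varphi(\mu^i(f))-\varphi(\mu(f))-\varphi'(\mu(f))\big(\mu^i(f)-\mu(f)\big)\Big],\tag{4}$$
in the sense that it differs from the time integral of (4) by a martingale. When $f$ changes at exit dates, we count the resulting jumps separately. Events at the same date are processed one at a time, with the success first.

Through Section 3.3, fix a stable policy. Let $A_t$ be the set of players who have dropped out by $t$, and put
$$k_i(t):=\mu_t(x_i=1\mid x_{A_t}=R_{A_t}),\qquad \beta_i(t):=\mathbf P(k_i(t)<\varepsilon\mid\mathcal F_t).$$
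Thus $k_i$ is the belief that player $i$ would hold if the types of the abandoned arms were revealed. Let $S_i:=\min(\sigma_i,\tau_i)$. By (a), $S_i\le\eta_i$.

**Lemma 1** *For every $K\ge1$,*
$$\frac{\tilde u_i-u_i}{\varepsilon}\ \le\ 2+\log K+\mathbf E\int_0^{S_i}\Big(\beta_i-\frac{K\varepsilon}{p_i}\Big)^+dt.$$

*Proof.* Let $\mathcal G_t$ be generated by $\zeta$, by all the $\tau_j$ that have occurred by $t$, observed or not, and by $R_{A_t}$. The likelihood of what happens on an abandoned arm depends only on its type. Hence $\mathbf P(R_i=1\mid\mathcal G_t)=k_i(t)$.

For any strategy in $\tilde{\mathcal P}_i$, the event that $i$ is active at $t$ belongs to $\mathcal G_t$. Splitting (2) at $S_i$ gives
$$\tilde u_i\le \mathbf E\int_0^{S_i}e^{-rt}(k_i-\varepsilon)^+dt+\mathbf E\int_{S_i}^{\tau_i}R_i\,dt.$$
By lack of memory, the last term equals $a_i:=\mathbf P(\sigma_i<\tau_i,\,R_i=1)$. Write $(k_i-\varepsilon)^+=(k_i-\varepsilon)+(\varepsilon-k_i)^+$. The first part contributes the value of (2) from dropping out at $\sigma_i$, which is at most $u_i$ by (b). The second has conditional mean at most $\varepsilon\beta_i$. Therefore
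$$\frac{\tilde u_i-u_i}{\varepsilon}\le \mathbf E\int_0^{S_i}\beta_i\,dt+\frac{a_i}{\varepsilon}.$$
Since $\beta_i\le\min(1,K\varepsilon/p_i)+(\beta_i-K\varepsilon/p_i)^+$, it remains to show that
$$\mathbf E\int_0^{S_i}\min\Big(1,\frac{K\varepsilon}{p_i}\Big)dt+\frac{a_i}{\varepsilon}\le2+\log K.\tag{5}$$

Define $\psi$ by $\psi(0)=0$ and $\psi'(p)=\min(1/\varepsilon,\,1/p,\,K\varepsilon/p^2)$. It is concave and bounded by $2+\log K$, and it equals $p/\varepsilon$ on $[0,\varepsilon]$. Consider the process $\psi(p_i(t))\mathbf 1_{t<\tau_i}$, stopped at $S_i$. Its drift is given by (4) with $f=x_i$, except that a success of $i$ sends it to $0$.

The terms $j\ne i$ are nonpositive by concavity. Since $\psi(p)\ge p\psi'(p)$, the term $i$ is
$$p_i\big[-\psi(p_i)-\psi'(p_i)(1-p_i)\big]\le-p_i\psi'(p_i)=-\min(1,K\varepsilon/p_i),$$
where we used $p_i>\varepsilon$ before $S_i$. On $\{\sigma_i<\tau_i\}$ the process ends at $p_i(\sigma_i)/\varepsilon$, and $\mathbf E[p_i(\sigma_i)\mathbf 1_{\sigma_i<\tau_i}]=a_i$. Taking expectations at a finite horizon, and letting the horizon grow, yields (5). ∎

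### 3.2 Proof of Theorem 1

Let $\ell(k,p):=k\log(k/p)-k+p\ge0$.

**Lemma 2** $\displaystyle\sum_i\mathbf E\int_0^{\eta_i}\ell(k_i,p_i)\,dt\le N\varepsilon L.$

*Proof.* Let $\Phi_t:=-\log\mu_t(x_{A_t}=R_{A_t})$. This process is nonnegative and almost surely finite, and equals $0$ before the first exit.

For $f=\mathbf 1\{x_{A_t}=R_{A_t}\}$, Bayes' rule gives $\mu^i(f)/\mu(f)=k_i/p_i$. By (3), $\Phi$ has derivative $\sum_i(k_i-p_i)$ between events. At a success of $i$ it jumps by $-\log(k_i/p_i)$. Such successes arrive at rate $R_i$, whose mean given $\mathcal G_t$ is $k_i$. The jumps are integrable on bounded intervals, because
$$\mathbf E\big[R_i(|\log k_i|+|\log p_i|)\big]=\mathbf E\big[k_i|\log k_i|+p_i|\log p_i|\big]\le1.$$
Together, these two sources change $\mathbf E\,\Phi_T$ by $-\sum_i\mathbf E\int_0^{\min(T,\eta_i)}\ell(k_i,p_i)\,dt$.

When $j$ joins the set $A$ of players who have left, $\Phi$ jumps by $-\log\mu(x_j=R_j\mid x_A=R_A)$. Given $\mathcal F_{\theta_j}$, the mean of this jump is the conditional entropy of $x_j$ given $x_A$ under $\mu$. This is at most the entropy of $x_j$, hence at most $p_j\log(e/p_j)$, hence at most $\varepsilon L$ by (a).

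There are at most $N$ exits and $\mathbf E\,\Phi_T\ge0$. Let $T\to\infty$. ∎

Take $K=4L\ge4$ in Lemma 1, and write $y:=p_i/\varepsilon$. The integrand vanishes unless $y>K$. If $y>K$ and $k_i<\varepsilon$, then
$$\ell(k_i,p_i)\ge\ell(\varepsilon,p_i)=\varepsilon(y-1-\log y)\ge0.4\,\varepsilon y.$$
Hence, for $y>K$,
$$\Big(\beta_i-\frac Ky\Big)^+\le\beta_i\Big(1-\frac Ky\Big)\le\frac{\beta_iy}{4K}\le\frac{\mathbf E[\ell(k_i,p_i)\mid\mathcal F_t]}{1.6\,K\varepsilon}.$$
By Lemma 2, the integrals in Lemma 1 add up to at most $N/6.4$. The average of $(\tilde u_i-u_i)/\varepsilon$ is thus at most $2+\log(4L)+1/6.4<4+\log L$. ∎

### 3.3 Proof of Theorem 2

Take $K=4$ in Lemma 1. For $y=p_i/\varepsilon>4$,
$$\Big(\beta_i-\frac4y\Big)^+\le\frac{\beta_i^2y}{16}\le\frac{\beta_i^2(y-1)^2}{9y}.$$
Since $2+\log4+5.1/9<4$, it suffices to prove that
$$J:=\sum_i\mathbf E\int_0^{S_i}\frac{\beta_i^2(p_i-\varepsilon)^2}{p_i}\,dt\ \le\ 5.1\,N\varepsilon.\tag{6}$$

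We use three facts about affiliated distributions. Their reweightings are affiliated, which is immediate. Their marginals are affiliated [9]. Under them, any two nondecreasing functions have nonnegative covariance [4].

*A covariance inequality.* Fix $t<S_i$, and drop it from the notation. Let
$$Y(x):=\sum_{j\in A}x_j,\qquad \kappa(x_A):=\mu(x_i=1\mid x_A),\qquad B:=\{\kappa<\varepsilon\},$$
so that $\mu(B)=\beta_i$. For $z\in[0,1]$, let $\nu_z\propto\mu e^{-zY}$. This is a reweighting of $q$, under which $x_i$ has the same conditional mean $\kappa$ given $x_A$.

Raising a coordinate of $x_A$ raises $Y$ by one and changes $\mathbf 1_B$ by at most one. Both $Y+\mathbf 1_B$ and $Y-\mathbf 1_B$ are therefore nondecreasing. Under either assumption, their covariances with $x_i$ have the same sign, so
$$|\mathrm{Cov}_{\nu_z}(x_i,Y)|\ \ge\ -\mathrm{Cov}_{\nu_z}(x_i,\mathbf 1_B)\ \ge\ \nu_z(B)\big(\nu_z(x_i)-\varepsilon\big).\tag{7}$$

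*Negative dependence.* Consider $\mathrm{Var}_{\mu_t}(Y_t)=\mu_t(Y_t^2)-\mu_t(Y_t)^2$, which is $0$ before the first exit. By (4), its drift is $-\sum_i\mathrm{Cov}_\mu(x_i,Y)^2/p_i$. When $j$ drops out, it jumps by
$$\mathrm{Var}_\mu(x_j)+2\,\mathrm{Cov}_\mu(x_j,Y)\le p_j\le\varepsilon.$$
Since a variance is nonnegative,
$$\sum_i\mathbf E\int_0^{\eta_i}\frac{\mathrm{Cov}_\mu(x_i,Y)^2}{p_i}\,dt\le N\varepsilon.$$
By (7) with $z=0$, this gives $J\le N\varepsilon$.

*Positive dependence.* Let $\hat p_i:=\nu_1(x_i)$, and consider $\Psi_t:=-\log\mu_t(e^{-Y_t})$. It is $0$ before the first exit, and its jumps at exits are nonnegative. For $f=e^{-Y}$ we have $\mu^i(f)/\mu(f)=\hat p_i/p_i$, so by (4) the drift of $\Psi$ is $\sum_i\ell(p_i,\hat p_i)$. By Jensen's inequality and (a),
$$\mathbf E\,\Psi_T\le\mathbf E\,\mu_T(Y_T)=\sum_j\mathbf P(j\in A_T,\,R_j=1)\le N\varepsilon.$$
Therefore
$$\sum_i\mathbf E\int_0^{\eta_i}\ell(p_i,\hat p_i)\,dt\le N\varepsilon.\tag{8}$$

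The law of $(x_i,x_A)$ under $\mu$ is affiliated, so $\kappa$ is nondecreasing on the support of $x_A$. Thus $B$ agrees almost surely with a decreasing event. As $e^{-zY}$ is also decreasing, $\nu_z(B)\ge\beta_i$.

The function $z\mapsto\nu_z(x_i)$ has derivative $-\mathrm{Cov}_{\nu_z}(x_i,Y)\le0$. By (7), this derivative is at most $-\beta_i(\nu_z(x_i)-\varepsilon)$ as long as $\nu_z(x_i)>\varepsilon$. It follows that $\hat p_i-\varepsilon\le e^{-\beta_i}(p_i-\varepsilon)$, and so
$$p_i-\hat p_i\ge(1-e^{-1})\,\beta_i\,(p_i-\varepsilon).$$
Finally, $\ell(p,\hat p)\ge(p-\hat p)^2/(2p)$ for $0<\hat p\le p$. With (8), this gives $J\le2(1-e^{-1})^{-2}N\varepsilon<5.1\,N\varepsilon$, which is (6). ∎

### 3.4 Proof of Theorem 3

The prior hides a key that would tell most players to leave early. The key is the sum of two parts, and each part is known only through one good arm among many unpromising ones. The other players' successes say something about the sum but nothing about either part, so they give the owners of these arms little reason to stay.

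We compare policies through the *regret* of player $i$, which is the amount by which $u_i$ falls short of its value when he knows his type:
$$D_i=\varepsilon\,\mathbf E\Big[(1-R_i)\int_0^{\theta_i}e^{-rt}dt\Big]+\frac{1-\varepsilon}{1+r}\,\mathbf E\big[R_i\,e^{-r\theta_i}\mathbf 1_{\theta_i<\tau_i}\big].\tag{9}$$
Throughout, $\varepsilon$ is small enough. Note that $r=O(\varepsilon)$.

*The prior.* Pick a prime $b\in[\log L,\,2\log L]$. Let $d$ be the least integer with $m:=b^d\ge b/\varepsilon$, and put
$$\alpha:=\frac{d}{bm},\qquad T:=\log\frac{d}{b^6}.$$
Then $m<b^2/\varepsilon$ and $(L-1)/\log b\le d\le L$. Consequently
$$T=\log L-O(\log\log L),\qquad T\le\log d\le b,\qquad rT^2\to0.$$

Let $W_1,W_2$ be independent and uniform on the vector space $\mathbb F_b^d$, and let $W:=W_1+W_2$. There are two kinds of players.

- There are $2m$ *scouts* $(n,w)$, with $n\in\{1,2\}$ and $w\in\mathbb F_b^d$. The arm of $(n,w)$ is good if and only if $W_n=w$.
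- There are $b(m-1)$ *followers* $(a,c)$, with *direction* $a\in\mathbb F_b^d\setminus\{0\}$ and $c\in\mathbb F_b$. Such a follower is *eligible* if $a\cdot W=c$. Given $(W_1,W_2)$, the eligible followers are good independently with probability $\alpha$, and the others are bad.

Exactly $m-1$ followers are eligible, and each follower is eligible with probability $1/b$. The scouts form at most a fraction $3/b$ of the players.

*Step 1: a good policy.* Everybody stays until $\log b$, and the unsuccessful scouts then leave. With probability at least $1-2/b$, both good scouts have succeeded. In that case $W$ is known, and the ineligible followers leave too. All remaining followers stay until $\log d$.

By (9), a scout has regret at most $\varepsilon\log b+1/m$. A follower has regret at most $\varepsilon(\log b+\frac3b\log d)+\alpha/(bd)$. Both are at most
$$\varepsilon(\log b+4).\tag{10}$$

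*Step 2: voluntary scouts rarely succeed.* Fix now a policy with $u_j\ge0$ for all $j$. For a scout $j$, (2) gives $\varepsilon\,\mathbf E\int_0^{\eta_j}e^{-rt}dt\le\mathbf P(R_j=1)=1/m$. Hence
$$\mathbf E\min(T,\eta_j)\le\frac{e^{rT}}{m\varepsilon}\le\frac2b.\tag{11}$$

Define the *shadow play* by running the policy with the same $\zeta$ and the same dates $\tau_i$ for the followers, but with $\tau_j=\infty$ for all scouts. Let $\theta_j^0$ be its exit dates. The actual play coincides with the shadow play before the first success of a scout, which occurs at
$$\xi:=\inf\{\tau_j:\ j\text{ is a scout},\ \tau_j\le\theta^0_j\}.$$
Put
$$X_t:=\frac1m\sum_{j\text{ scout}}\min(t,\theta_j^0),\qquad T':=\min\big(T,\ \inf\{t:X_t\ge1/2\}\big).$$

Let $\mathcal O$ be generated by $\zeta$, $W$, and the types and dates $\tau_i$ of the followers. The shadow play is $\mathcal O$-measurable. Each of $W_1,W_2$ is uniform given $\mathcal O$, so each scout is good with conditional probability $1/m$. A union bound gives
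$$\mathbf P(\xi\le T'\mid\mathcal O)\le X_{T'}\le1/2.\tag{12}$$

On $\{\xi>T'\}$, the scouts are actually active for a total time of at least $mX_{T'}$ before $T$. By (11) and (12), $\frac m2\,\mathbf EX_{T'}\le 4m/b$, that is, $\mathbf EX_{T'}\le8/b$. Since $T'<T$ implies $X_{T'}=1/2$, the event $C:=\{T'=T,\ \xi>T\}$ satisfies
$$\mathbf P(C)\ge1-3\,\mathbf EX_{T'}\ge1-24/b.\tag{13}$$

*Step 3: followers learn little from each other.* Let $\Gamma$ be the set of good followers. For a follower $i$, let $H_i$ be the event that his direction is not in the span of the directions of $\Gamma\setminus\{i\}$.

We have $\mathbf E|\Gamma|\le d/b$, so $|\Gamma|\ge d$ with probability at most $1/b$. If $|\Gamma|<d$, the span of $\Gamma$ contains the directions of at most a fraction $1/b$ of the followers. Hence the average of $\mathbf P(H_i)$ over the followers is at least $1-2/b$.

For a set $Q$ of followers, let $n(Q)$ be the number of values of $W$ that make all of them eligible. Then
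$$\mathbf P(\Gamma=Q)=\frac{n(Q)}m\,\alpha^{|Q|}(1-\alpha)^{m-1-|Q|}.$$
If the direction of $i$ is not spanned by those of $Q$, then $n(Q\cup\{i\})=n(Q)/b$. In that case
$$\mathbf P(\Gamma=Q\cup\{i\})\ge\frac\alpha b\,\mathbf P(\Gamma=Q).\tag{14}$$

*Step 4: the regret of a follower.* Let $E_i:=\{\theta_i^0<\min(T',\tau_i)\}$. This event depends only on the shadow play up to $T$. If $R_i=1$, then $\tau_i>T$ with probability $e^{-T}$, independently of $\zeta$ and of the other dates. The shadow play up to $T$ is then the same as if $R_i=0$. Summing (14) over $Q$, we obtain
$$\mathbf P(E_i,\,R_i=1)\ \ge\ \frac{\alpha e^{-T}}b\,\mathbf P(E_i,\,H_i,\,R_i=0),\qquad\text{where }\ \frac{\alpha e^{-T}}b=\frac{b^4}m\ge\varepsilon b^2.$$

On $E_i\cap\{\xi>T'\}$, player $i$ actually drops out before $T$. We have $(1-\varepsilon)e^{-rT}/(1+r)\ge1/2$. By (12), the second term of (9) is therefore at least
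$$\tfrac14\,\mathbf P(E_i,\,R_i=1)\ \ge\ \varepsilon T\,\mathbf P(E_i,\,H_i,\,R_i=0),$$
because $b^2/4\ge b\ge T$.

On $C\cap E_i^c\cap\{R_i=0\}$, player $i$ actually stays until $T$. The first term of (9) is thus at least $\varepsilon Te^{-rT}$ times the probability of that event. Adding the two terms,
$$D_i\ge\varepsilon Te^{-rT}\,\mathbf P(C,\,H_i,\,R_i=0).$$

Now use (13), Step 3, and $\mathbf P(R_i=1)\le1/b$. The average regret over all players is at least
$$\varepsilon Te^{-rT}\Big(1-\frac{27}b\Big)\Big(1-\frac3b\Big)\ge\varepsilon(T-31).$$
By (10), the loss is at least $T-\log b-35=\log L-O(\log\log L)$.

In any equilibrium of any scenario each player gets at least $s$, since he may drop out at once. ∎

### 3.5 Proof of Theorem 4

In any scenario, a player may ignore the others and drop out at $\log(1/\varepsilon)$. By (9), his regret is then at most $\varepsilon\log(1/\varepsilon)+\varepsilon=\varepsilon L$. Regrets are nonnegative under every policy, so the first claim follows.

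For the second, let $p:=1/L$, and define $T_*$ by $p(1-\varepsilon)e^{-T_*}=(1-p)\varepsilon$. Then $L-\log L-1\le T_*\le L$.

We claim that nobody drops out before $T_*$ in an equilibrium. Otherwise, for some $i$, the event $\{t_i=\min_jt_j<T_*\}$ has positive probability. Let $i$ deviate as follows: whenever he is about to leave at $t_i<T_*$ and has seen no earlier exit, he stays until $T_*$.

Given $\zeta$, let $\pi_1$ and $\pi_0$ be the probabilities that no other player leaves before $t_i$, when the arms are good and bad respectively. Successes can only prevent exits, so $\pi_1\ge\pi_0=\mathbf 1\{t_i=\min_jt_j\}$. By (2), the deviation raises $u_i$ by
$$\mathbf E\Big[\mathbf 1_{t_i<T_*}\int_{t_i}^{T_*}e^{-rt}\big(\pi_1\,p(1-\varepsilon)e^{-t}-\pi_0\,(1-p)\varepsilon\big)\,dt\Big]>0,$$
a contradiction. Each player's regret is therefore at least $\varepsilon(1-p)T_*e^{-rT_*}\ge\varepsilon(T_*-2)$.

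A planner can keep everybody until date $1$, and then make them leave unless somebody has succeeded. The resulting regret is at most $\varepsilon+e^{-N}\le2\varepsilon$. The loss is thus at least $T_*-4\ge L-\log L-5$. ∎

### 3.6 Discrete time

Suppose that exits are allowed only at multiples of $\Delta>0$. Given who has succeeded in which period, the exact dates carry no information on the types. To find an equilibrium of the OP or OA scenario, it therefore suffices to solve a discounted game with finitely many actions and signals per period. Such a game has an equilibrium, by truncation and compactness [5].

Let $\varepsilon_\Delta$ be the belief that falls to $\varepsilon$ in $\mathcal P$ after one period without success. Above $\varepsilon_\Delta$, staying for one more period is strictly profitable. In an equilibrium of the OP scenario, (a) thus holds with $\varepsilon_\Delta$ in place of $\varepsilon$. Define $\sigma_i$ with $\varepsilon_\Delta$ as well. Then (b) holds up to an error $\varepsilon\Delta$ in $u_i$, since the player can leave at the first available date from $\sigma_i$ on.

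Replacing $\varepsilon$ by $\varepsilon_\Delta$ in (2) changes the value of any strategy by at most $(\varepsilon_\Delta-\varepsilon)/r$. The proofs of Theorems 1 and 2, run with $\varepsilon_\Delta$, therefore give the same bounds up to an error that vanishes as $\Delta\to0$, uniformly in $N$ and $q$. Theorem 3 applies as it stands. In the proof of Theorem 4, the dates $\log(1/\varepsilon)$ and $T_*$ are rounded down to the grid, which again adds a vanishing error.
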